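# On the Breakdown Point of Simultaneous M-Functionals of Location and Scatter

Claude

*Autonomous unpublished manuscript*

Running title: *Breakdown of Simultaneous M-Functionals*

ABSTRACT. We consider simultaneous M-functionals of location and scatter on $\mathbb R^q$ with positive continuous weights, whose scores have finite limits $L\ge0$ (location) and $K>q$ (scatter) at infinity. Solutions need not be unique, and breakdown refers to the set of all solutions. Under the usual condition on the mass of affine subspaces, the contamination breakdown point is determined exactly, as the value of a finite-dimensional minimization, whenever $L=0$ or the distribution is "smooth", i.e. gives no mass to hyperplanes. This extends the theorem of Dümbgen & Tyler (2005) on the t M-functionals. If $L>0$, Maronna's bound $1/K$ is never attained. For Huber-type weights at normal distributions, $q\ge2$, the minimization reduces to two scalar equations. We also treat the Hettmansperger–Randles functional, which is Tyler's functional with an estimated center. For $q\ge2$ its breakdown point at smooth distributions lies between $1/(2q)$ and $1/(q+1)$. It is given by one scalar equation at elliptical distributions with nonincreasing density generator, and the lower bound $1/(2q)$ is sharp.

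Keywords and phrases: breakdown, Hettmansperger–Randles median, Huber's Proposal 2, M-functionals, t-distributions, tight contamination.

## 1 Introduction

Maronna (1976) bounded the breakdown point of his M-estimates of multivariate location and scatter by $\min\{1/K,\,1-q/K\}$, where $q$ is the dimension and $K$ is the supremum of the scatter score. Tyler (1986) showed that this bound is exact for monotone scores when the center is known. In applications the center is estimated as well, and outliers can then displace the center and inflate the scatter together. Huber (1981, Chapter 6) analyzed this interaction for $q=1$.

For $q\ge2$, Dümbgen & Tyler (2005, Theorem 11) found the breakdown point of the t M-functionals with integer degrees of freedom $\nu\ge1$. At smooth distributions it is $1/(q+\nu)$. Their proof converts the problem into one about scatter alone in dimension $q+1$. This device also handles real $\nu\ge1$, see Dudley, Sidenko & Wang (2009) and Dümbgen, Pauly & Schweizer (2015), but it is specific to the t weights (Kent, Tyler & Vardi, 1994). Dümbgen & Tyler left the general simultaneous problem open. We know of no later exact result for other weights in dimension $q\ge2$, including those of Huber.

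In section 2 we treat two unrelated weight functions, without assuming monotonicity or an objective function. There are two sources of breakdown. Contamination may overload an affine subspace, or it may inflate the scatter until the standardized good data lie in a hyperplane. Because the center moves, this hyperplane need not contain the origin. We obtain the exact breakdown point at all smooth distributions. If the location score tends to zero, we obtain it at all distributions satisfying the subspace condition of Kent & Tyler (1991), including empirical ones. The t M-functionals with any real $\nu>0$ are a special case.

In section 3 we evaluate the result for Huber-type weights. At normal distributions Maronna's term $1/K$ has to be replaced with an explicit number which is smaller than $1/(K+1)$ and, for $q\ge4$, at least $1/\{K+1+2/(q-3)\}$.

Section 4 concerns Tyler's (1987) functional of scatter. At smooth distributions its breakdown point is $1/q$ with a known center and $1-\sqrt{1-1/q}$ after symmetrization (Dümbgen & Tyler, 2005). We determine the breakdown point when the center is estimated as proposed by Hettmansperger & Randles (2002). Unlike the other two values, it varies even among elliptical distributions.

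All proofs are given in an appendix.

## 2 Simultaneous M-functionals

Let $u_1,u_2:[0,\infty)\to(0,\infty)$ be continuous functions such that

$$\lim_{r\to\infty}ru_1(r)=L\in[0,\infty),\qquad \lim_{r\to\infty}r^2u_2(r)=K\in(q,\infty).\tag{1}$$

For $z\in\mathbb R^q$ put

$$\Psi(z)=(\Psi_1(z),\Psi_2(z)):=\big(u_1(|z|)z,\ u_2(|z|)zz^\top\big),\qquad e:=(0,I).$$

Let $\mathbb M^+$ be the set of symmetric positive definite $q\times q$ matrices. For a distribution $Q$ on $\mathbb R^q$, let $S(Q)$ be the set of all $(m,M)\in\mathbb R^q\times\mathbb M^+$ with

$$E_Q\Psi\big(M^{-1/2}(x-m)\big)=e.\tag{2}$$

The breakdown point $\epsilon(P)$ is the supremum of all $\epsilon$ such that the sets $S((1-\epsilon)P+\epsilon H)$, with $H$ an arbitrary distribution, are nonempty and lie in one compact subset of $\mathbb R^q\times\mathbb M^+$. Thus all solutions are taken into account, as in Tyler (1986). For unique solutions this is the usual definition. We write $\epsilon_{\rm tight}(P)$ for the corresponding supremum when the requirement is imposed separately for each tight family of distributions $H$.

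Let $\mathcal W$ be the set of nonempty proper affine subspaces of $\mathbb R^q$. The condition of Kent & Tyler (1991) is

$$P(W)<1-\operatorname{codim}(W)/K\quad\text{for all }W\in\mathcal W.\tag{3}$$

We call $P$ *smooth* if $P(W)=0$ for all $W\in\mathcal W$. The first source of breakdown is measured by

$$\beta(P):=\min_{W\in\mathcal W}\Big\{1-\frac{\operatorname{codim}(W)}{K(1-P(W))}\Big\}.$$

The minimum is attained, because $P(W)$ attains its maximum over the subspaces of each dimension (Dümbgen & Tyler, 2005, Lemma 12). Under (3) we have $0<\beta(P)\le1-q/K$, with equality for smooth $P$.

For the second source, call an affine map $Tx=Ax+b$ *singular* if $\det A=0$. Let $C$ be the closed convex hull of $\Psi(\mathbb R^q)$, a compact set, and define

$$\gamma(P):=\inf\big\{\epsilon\in[0,1]:\ e\in(1-\epsilon)E_P\Psi(Tx)+\epsilon C\ \text{ for some singular }T\big\}.\tag{4}$$

**Theorem 1** *Suppose that (1) and (3) hold.*

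*(a) In general, $\min\{\beta(P),\gamma(P)\}\le\epsilon(P)\le\gamma(P)$ and $\epsilon_{\rm tight}(P)\ge\beta(P)$.*

*(b) If $P$ is smooth or $L=0$, then*

$$\epsilon(P)=\min\{\beta(P),\gamma(P)\}\quad\text{and}\quad\epsilon_{\rm tight}(P)=\beta(P).$$

*(c) Let $\epsilon<\beta(P)$ and $(m_n,M_n)\in S((1-\epsilon)P+\epsilon H_n)$. Then $M_n^{-1}$ and $m_n^\top M_n^{-1}m_n$ are bounded. Hence breakdown at this level requires the largest eigenvalue of $M_n$ to be unbounded.*

Any rule for selecting a point of $S(Q)$ has breakdown point at least $\epsilon(P)$. The next result gives an upper bound which holds for every such rule. Let $\kappa:=\sup_r u_1(r)^2/u_2(r)$, which is finite by (1).

**Proposition 2** *Let $0<\epsilon<1$ and $y\ne0$, and suppose that*

$$\epsilon^2L^2>\kappa(1-\epsilon)(1-\epsilon K).$$

*Then each compact subset of $\mathbb R^q\times\mathbb M^+$ is disjoint from $S((1-\epsilon)P+\epsilon\delta_{ny})$ for large $n$. In particular $\epsilon(P)\le1/K$, with strict inequality if $L>0$.*

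### 2.1 *The t M-functionals.*

Here $u_1(r)=u_2(r)=(q+\nu)/(\nu+r^2)$, so that $L=0$ and $K=q+\nu$.

**Corollary 3** *Let $\nu>0$ and suppose that (3) holds. Then*

$$\epsilon(P)=\begin{cases}\min\{\beta(P),\,1/(q+\nu)\}&\text{in general,}\\ \min\{\nu,1\}/(q+\nu)&\text{if }P\text{ is smooth.}\end{cases}$$

For integer $\nu$ this is Theorem 11.a of Dümbgen & Tyler (2005), who also indicate the extension to real $\nu>1$. For $\nu<1$ the reduction to dimension $q+1$ is unavailable and solutions may be nonunique.

## 3 Huber-type M-functionals

From now on let $q\ge2$. Weights are said to be of *Huber type* if

$$u_1=u,\qquad u_2=Ku^2,\qquad K>q,\tag{5}$$

where $u$ is positive, continuous and nonincreasing, and $\psi(r):=ru(r)$ is nondecreasing with limit $1$. The choice $\psi(r)=\min\{r/k,1\}$ gives the multivariate form of Huber's Proposal 2.

For these weights (4) becomes a matrix inequality. Given $0<\epsilon<1$ and $T$, put

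$$t:=\frac{1-\epsilon}{\epsilon},\qquad c=c(t):=\frac{1+1/t}{K},\qquad V:=u(|Tx|)\,Tx\quad\text{with }x\sim P.$$

**Proposition 4** *Suppose that (3) and (5) hold.*

*(a) The relation $e\in(1-\epsilon)E_P\Psi(Tx)+\epsilon C$ is equivalent to*

$$N:=t\big(cI-EVV^\top-t\,EV\,EV^\top\big)\succeq0,\qquad \operatorname{tr}N\le1-t^2|EV|^2.\tag{6}$$

*(b) We have $\gamma(P)\ge1/(2K)$ and $\epsilon(P)\le1/(K+1)$.*

Together with Theorem 1.a, this gives $\epsilon(P)=\gamma(P)$ whenever $\beta(P)>1/(K+1)$, whether or not $P$ is smooth. In particular, this covers all sufficiently large samples in general position if $K\ge q+1$.

The set of maps $T$ satisfying (6) has no evident convexity, so symmetry of $P$ does not by itself identify a least favorable map. At the normal model we show that one may take $Tx=(a,\sigma x_1,\dots,\sigma x_{q-1})^\top$. Let $\chi^2$ be chi-squared with $q-1$ degrees of freedom, and put

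$$R:=(a^2+\sigma^2\chi^2)^{1/2},\qquad w:=a\,u(R).$$

**Theorem 5** *Suppose that (5) holds and $P$ is a nondegenerate normal distribution. The equations*

$$K\,Ew^2+(K-1)Ew=1,\qquad K\sigma^2E[u(R)^2\chi^2]=(q-1)(1+Ew)\tag{7}$$

*have a solution $a,\sigma>0$, and $\epsilon_0:=Ew/(1+Ew)$ is the same for all such solutions. Moreover:*

*(a) $\gamma(P)=\epsilon_0$, and hence $\epsilon(P)=\min\{1-q/K,\ \epsilon_0\}$.*

*(b) $1/\epsilon_0>K+1$, and if $q\ge4$, then $1/\epsilon_0\le K+1+2/(q-3)$.*

The matrix $N$ in (6) is the covariance matrix which the location score must have under the contaminating distribution. At a solution of (7) we have $N=0$ and $t|EV|=1$. The limiting configuration is therefore produced by a single point mass at infinity.

## 4 Tyler's M-functional with an estimated center

The functional of Hettmansperger & Randles (2002) is defined by

$$E_Q\theta=0,\qquad qE_Q\theta\theta^\top=I,\qquad\theta:=\frac{M^{-1/2}(x-m)}{|M^{-1/2}(x-m)|},\qquad\det M=1.\tag{8}$$

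Formally this is (5) with $u(r)=1/r$ and $K=q$. We refer to these as the *sign weights*. Now $C$ is the convex hull of $\Psi(\mathbb R^q\setminus\{0\})$, and the map $T=0$ is excluded in (4).

If $Q$ has an atom at $m$, we allow $\Psi(0)$ to be any element of $C$, in analogy with the subgradient condition for the spatial median. This convention serves only to guarantee existence under contamination with atoms.

**Theorem 6** *Consider the sign weights, and let $P$ be smooth.*

*(a) We have $\epsilon(P)=\gamma(P)$, where $\gamma(P)$ is determined by (6), and*

$$\frac1{2q}\le\epsilon(P)\le\frac1{q+1}.$$

*The upper bound holds for every selection of solutions.*

*(b) Suppose that $P$ is a nonsingular affine image of a distribution with density $g(|x|)$, where $g$ is nonincreasing. Let $\chi$ be the norm of the first $q-1$ coordinates under that density, and let $w:=(1+\sigma^2\chi^2)^{-1/2}$. Then*

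$$\epsilon(P)=\frac{Ew}{1+Ew},\quad\text{where }\sigma>0\text{ is the unique root of }\ q\,Ew^2+(q-1)Ew=1.\tag{9}$$

*(c) If $P$ is normal, the bounds of Theorem 5.b hold for $1/\epsilon(P)$ with $K=q$. The infimum of $\epsilon(P)$ over mixtures of two centered spherical normal distributions is $1/(2q)$.*

At the normal model, numerical evaluation of (9) gives about $0.31$ for $q=2$ and $0.24$ for $q=3$. The values for a known center are $1/2$ and $1/3$.

Neither way of dispensing with a known center is uniformly better. At normal distributions in high dimension, the functional (8) tolerates nearly twice as much contamination as the symmetrized functional. On the other hand $1-\sqrt{1-1/q}>1/(2q)$, so the order is reversed at suitable scale mixtures.

### 4.1 *Remaining cases.*

If $L>0$, $P$ is not smooth and $\beta(P)<\gamma(P)$, then Theorem 1 gives only bounds. For Huber-type weights at nonnormal elliptical distributions, the analogue of (7) gives an upper bound for $\gamma(P)$, and we have not shown that it is exact. Finally, a particular selection of solutions might have a breakdown point between $\epsilon(P)$ and the bound of Proposition 2.

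## References

DUDLEY, R.M., SIDENKO, S. & WANG, Z. (2009). Differentiability of t-functionals of location and scatter. *Ann. Statist.* **37**, 939-960.

DÜMBGEN, L. (1998). On Tyler's M-functional of scatter in high dimension. *Ann. Inst. Statist. Math.* **50**, 471-491.

DÜMBGEN, L., PAULY, M. & SCHWEIZER, T. (2015). M-functionals of multivariate scatter. *Statist. Surveys* **9**, 32-105.

DÜMBGEN, L. & TYLER, D.E. (2005). On the breakdown properties of some multivariate M-functionals. *Scand. J. Statist.* **32**, 247-264.

HETTMANSPERGER, T.P. & RANDLES, R.H. (2002). A practical affine equivariant multivariate median. *Biometrika* **89**, 851-860.

HUBER, P.J. (1981). *Robust Statistics.* Wiley, New York.

KENT, J.T. & TYLER, D.E. (1988). Maximum likelihood estimation for the wrapped Cauchy distribution. *J. Appl. Statist.* **15**, 247-254.

KENT, J.T. & TYLER, D.E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* **19**, 2102-2119.

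KENT, J.T., TYLER, D.E. & VARDI, Y. (1994). A curious likelihood identity for the multivariate t-distribution. *Comm. Statist. Simulation Comput.* **23**, 441-453.

MARONNA, R.A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* **4**, 51-67.

TYLER, D.E. (1986). Breakdown properties of the M-estimators of multivariate scatter. Technical report, Rutgers University; arXiv:1406.4904.

TYLER, D.E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* **15**, 234-251.

## Appendix

We say that an affine map $T$ *solves* $Q$ if $E_Q\Psi(Tx)=e$. Such a map is nonsingular. Indeed, if its range lies in $\{z:v^\top z=a\}$ with $|v|=1$, the location equation forces $a=0$, and then the scatter equation fails in direction $v$.

By orthogonal equivariance, $Tx=Ax+b$ solves $Q$ if, and only if, $(-A^{-1}b,(A^\top A)^{-1})\in S(Q)$. A sequence of nonsingular maps is called *degenerate* if no subsequence has a nonsingular limit. This means that the associated pairs $(m,M)$ leave every compact set. We fix a norm $\|\cdot\|$ on affine maps.

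The first lemma adapts a trace argument of Tyler (1986).

**Lemma 7** *Let $0\le\epsilon<\beta(P)$. If $(1-\epsilon)E_P\Psi_2(T_nx)\preceq(1+o(1))I$, then $(T_n)$ is bounded.*

**Proof of Lemma 7.** Otherwise we may assume that $\|T_n\|\to\infty$ and $T_n/\|T_n\|\to T\ne0$. Let $W=\{x:Tx=0\}$, and let $\Pi$ be the orthogonal projection onto the linear span of the range of $T$. For $x\notin W$ we have $\operatorname{tr}(\Pi\Psi_2(T_nx))\to K$. Hence

$$K(1-\epsilon)(1-P(W))\le\operatorname{rank}\Pi.$$

If $W\neq\emptyset$, then $W\in\mathcal W$ and $\operatorname{rank}\Pi=\operatorname{codim}W$. If $W=\emptyset$, then $\epsilon\ge1-q/K$. Both cases contradict $\epsilon<\beta(P)$. ∎

Existence results for (2) go back to Maronna (1976) and Kent & Tyler (1991). We need the following version.

**Lemma 8** *(a) If $Q$ satisfies (3), then $S(Q)\neq\emptyset$. (b) If $Q$ is smooth, then (8) has a solution.*

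**Proof of Lemma 8.** (a) Let $Q_n$ be the restriction of $Q$ to the ball $\{|x|\le n\}$, with $n$ large, and write $r=|M^{-1/2}(x-m)|$. The continuous map

$$(m,M)\mapsto\Big(\frac{\int u_1(r)x\,dQ_n}{\int u_1(r)\,dQ_n},\ \int u_2(r)(x-m)(x-m)^\top dQ_n+\frac In\Big)$$

sends the compact convex set $\{|m|\le n,\ I/n\preceq M\preceq(4n^2\sup u_2+1)I\}$ into itself. By Brouwer's theorem it has a fixed point $(m_n,M_n)$. Since $\Psi$ is bounded, $T_nx=M_n^{-1/2}(x-m_n)$ satisfies

$$E_Q\Psi(T_nx)+(0,M_n^{-1}/n)=e+o(1).$$

By Lemma 7 with $\epsilon=0$, the sequence $(T_n)$ is bounded. Thus $M_n^{-1}/n\to0$, and any cluster point solves $Q$.

(b) Apply (a) with $u_1(r)=(1+r^2)^{-1/2}$, $u_2=K_nu_1^2$ and $K_n\downarrow q$. The solutions satisfy $E_Q[|T_nx|^2/(1+|T_nx|^2)]=q/K_n\to1$, so $\|T_n\|\to\infty$. Let $T$ be a cluster point of $T_n/\|T_n\|$. By smoothness $Tx\ne0$ almost surely, and dominated convergence shows that $T$ solves $Q$ for the sign weights. ∎

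**Lemma 9** *Let $(T_n)$ be a sequence of nonsingular maps with $E_P\Psi(T_nx)\to p$. Suppose that $e\in(1-\epsilon')p+\epsilon'C$ and $0\le\epsilon'<\epsilon<1$. Then there are a finite set $Z$ and distributions $H_n$ on $T_n^{-1}(Z)$ such that $T_n$ solves $(1-\epsilon)P+\epsilon H_n$ for large $n$.*

**Proof of Lemma 9.** We first show that $e$ is an interior point of $C$. Otherwise there are a vector $v$ and a symmetric matrix $B$, not both zero, with

$$f(z):=v^\top\Psi_1(z)+\operatorname{tr}(B\Psi_2(z))\le\operatorname{tr}B\quad\text{for all }z.$$

Taking $z=0$ gives $\operatorname{tr}B\ge0$. Averaging over a sphere on which $r^2u_2(r)>q$ gives $\operatorname{tr}B\le0$. Thus $f$ is nonpositive with mean zero on that sphere, and so vanishes there. Its odd and even parts yield $v=0$ and $B=0$, a contradiction.

Write $e=(1-\epsilon')p+\epsilon'p'$ with $p'\in C$. Then

$$\frac{e-(1-\epsilon)p}{\epsilon}=\lambda e+(1-\lambda)p',\qquad\lambda=\frac{\epsilon-\epsilon'}{\epsilon(1-\epsilon')}\in(0,1].$$

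This point is interior to $C$, and hence interior to the convex hull of $\Psi(Z)$ for some finite $Z$. For large $n$ that hull also contains $\{e-(1-\epsilon)E_P\Psi(T_nx)\}/\epsilon$. The coefficients of the convex combination define $H_n$. ∎

**Proof of Theorem 1.** Let $\epsilon<\beta(P)$. Every $Q=(1-\epsilon)P+\epsilon H$ satisfies (3), so $S(Q)\ne\emptyset$. If $T_n$ solves $(1-\epsilon)P+\epsilon H_n$, then $(T_n)$ is bounded by Lemma 7. This proves (c).

Any cluster point $T$ satisfies $e\in(1-\epsilon)E_P\Psi(Tx)+\epsilon C$, so it is nonsingular if $\epsilon<\gamma(P)$. If $(H_n)$ is tight, then $T$ solves $(1-\epsilon)P+\epsilon H$ for a weak cluster point $H$, and again it is nonsingular. This proves the lower bounds in (a). For the upper bound, approximate a singular map in (4) by nonsingular maps and apply Lemma 9.

For (b), write $\beta=\beta(P)$. It suffices to find a degenerate sequence satisfying the assumptions of Lemma 9 with $\epsilon'=\beta$, such that $(T_n^{-1})$ is bounded. The resulting sequence $(H_n)$ is then tight and causes breakdown at any given level $\epsilon\in(\beta,1)$.

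If $P$ is smooth, let $T$ solve $P$ for the sign weights, and put $T_n=nT$. Then $p=(0,(K/q)I)$ and $e=(1-\beta)p+\beta\Psi(0)$, as required.

Now let $L=0$, and let $W$ attain the minimum in $\beta(P)$. By affine equivariance we may take $W=\mathbb R^{q-k}\times\{0\}$. Write $x=(x',x'')$ accordingly, and note that $(1-\beta)(1-P(W))=k/K$.

Let $P''$ be the distribution of $x''$ given $x''\ne0$. Minimality of $\beta$, applied to $\mathbb R^{q-k}\times U$, gives $P''(U)\le\dim(U)/k$ for all nonzero proper linear subspaces $U$ of $\mathbb R^k$. We use the following result of Kent & Tyler (1988) and Dümbgen (1998). If a distribution on $\mathbb R^k\setminus\{0\}$ satisfies these inequalities strictly, then some nonsingular $B$ gives $kE[Bx(Bx)^\top/|Bx|^2]=I_k$. Applying it to $(1-1/n)P''+n^{-1}\mathcal N(0,I_k)$ yields nonsingular matrices $B_n$ with

$$kE_{P''}\big[B_nx''(B_nx'')^\top/|B_nx''|^2\big]\to I_k.$$

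Let $H$ be standard normal on $W$ and $Q=(1-\beta)P+\beta H$, so that $Q(W)=1-k/K$. An affine subspace of codimension $j\ge1$ in $W$ has $H$-measure zero, so by (3) its $Q$-measure is less than $1-(k+j)/K$. Thus $Q(\cdot\,|W)$ satisfies (3) in dimension $q-k$ with constant $K-k$. Lemma 8.a, with weights $u_1$ and $(1-k/K)u_2$, gives a nonsingular affine map $T'$ of $\mathbb R^{q-k}$ with

$$\int_W\Psi(T'x',0)\,dQ=\big(0,\operatorname{diag}(I_{q-k},0)\big).$$

If $k=q$, then $H=\delta_0$ and this step is void.

Put $T_nx=(T'x',j_nB_nx'')$. If $j_n\to\infty$ fast enough, then $(j_nB_n)^{-1}\to0$ and, because $L=0$,

$$(1-\beta)\int_{W^c}\Psi(T_nx)\,dP\to\big(0,\operatorname{diag}(0,I_k)\big).$$

Adding the last two displays gives $e=(1-\beta)p+\beta E_H\Psi(T'x',0)$, which completes the proof. ∎

**Proof of Proposition 2.** Suppose that solutions $T_n$ converge along a subsequence to a nonsingular map $Tx=Ax+b$. Put $v=Ay/|Ay|$ and $z=Tx$. Since $\Psi(T_n(ny))\to(Lv,Kvv^\top)$,

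$$(1-\epsilon)E_P[u_1(|z|)v^\top z]=-\epsilon L,\qquad(1-\epsilon)E_P[u_2(|z|)(v^\top z)^2]=1-\epsilon K.$$

The Cauchy–Schwarz inequality gives $\epsilon^2L^2\le\kappa(1-\epsilon)(1-\epsilon K)$, contrary to the assumption. That assumption holds for all $\epsilon\in(1/K,1)$, and if $L>0$ also for $\epsilon$ slightly below $1/K$. ∎

**Proof of Corollary 3.** Let the range of $T$ lie in $\{v^\top z=a\}$ with $|v|=1$. Since $u_1=(K-\operatorname{tr}\Psi_2)/\nu$, there is an affine function $\ell$ with

$$\ell(\Psi(z))=u_1(|z|)(v^\top z-a)^2,\qquad\ell(e)=1+a^2.$$

It vanishes at $E_P\Psi(Tx)$, and the Cauchy–Schwarz inequality gives $\ell\le K(1+a^2/\nu)$ on $C$. The relation in (4) therefore implies $1+a^2\le\epsilon K(1+a^2/\nu)$. Hence $\gamma(P)\ge\min\{1,\nu\}/K$. Now use Theorem 1.b, Proposition 2 and $\beta(P)\le\nu/K$. ∎

**Proof of Proposition 4.** The vectors $u(|z|)z$ are dense in the closed unit ball. We claim that

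$$C=\{(\mu,KB):\ B\succeq\mu\mu^\top,\ \operatorname{tr}B\le1\}.\tag{10}$$

Only the inclusion "$\supset$" with $|\mu|<1$ needs proof. Write $B-\mu\mu^\top=\sum_j\lambda_jv_jv_j^\top$ with unit vectors $v_j$ and $\lambda_j\ge0$. Consider the chord through $\mu$ in direction $v_j$. The distribution on its endpoints with mean $\mu$ has covariance $(1-|\mu|^2)v_jv_j^\top$. Mix these distributions with weights $\lambda_j/(1-|\mu|^2)$ and put the remaining mass at $\mu$. The mixture has moments $\mu$ and $B$, which proves (10).

The relation in (a) prescribes $\mu=-tEV$ and $B=t(cI-EVV^\top)$. Then $B-\mu\mu^\top=N$, and (a) follows.

For (b), let the range of $T$ lie in $\{v^\top z=a\}$ with $|v|=1$ and $a\ge0$. Then $V_0:=v^\top V\in[0,1]$. From $0\le v^\top Nv\le\operatorname{tr}N\le1-t^2(EV_0)^2$ we obtain

$$tc-1\le tEV_0^2\le tEV_0\le1.\tag{11}$$

As $tc=1/(\epsilon K)$, this gives $\epsilon\ge1/(2K)$. Finally, $L=1$ and $\kappa=1/K$, so the condition of Proposition 2 reads $\epsilon>1/(K+1)$. ∎

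The next two lemmas serve both Theorems 5 and 6. The weights are of Huber type or the sign weights, and $P$ has a density $g(|x|)$ with $g$ nonincreasing. Put $d=q-1$ and $\chi^2=x_1^2+\dots+x_d^2$. With $R$ and $w$ as in section 3, define

$$F_1(a,\sigma)=Ew,\qquad F_2(a,\sigma)=\sigma^2E[u(R)^2x_1^2],\qquad F_3(a,\sigma)=E\psi(R)^2=Ew^2+dF_2.$$

With $t_0:=1/Ew$, the equations (7) are equivalent to

$$F_1=1/t_0,\qquad F_2=c(t_0),\qquad F_3=qc(t_0)-1/t_0.$$

The comparison of largest ratios in the following proof is modeled on the uniqueness arguments of Maronna (1976) and Kent & Tyler (1991).

**Lemma 10** *The equations (7) have a solution $a,\sigma>0$. Any such solution satisfies $t_0\ge K$ and $\gamma(P)\le1/(1+t_0)$. If $a'>0$, $\sigma'\ge0$ and $t>0$ satisfy*

$$F_1(a',\sigma')\le1/t,\qquad F_2(a',\sigma')\le c(t),\qquad F_3(a',\sigma')\ge qc(t)-1/t,\tag{12}$$

*then $t\le t_0$. In particular, $t_0$ is unique.*

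**Proof of Lemma 10.** For the sign weights take $a=1$. The two equations in (7) then coincide, and the left side of the first decreases continuously and strictly in $\sigma$ from $2q-1$ to $0$.

For $K>q$, write $(a,\sigma)=\rho(\cos\phi,\sin\phi)$ with $0\le\phi\le\pi/2$, and consider

$$G_1=KF_3+(K-q)F_1-q,\qquad G_2=Ew^2+F_1-F_2.$$

We have $G_1=-q$ at $\rho=0$. For large $\rho$ we have $G_1>0$ for all $\phi$, because $R\ge\rho\min\{1,\chi\}$. Also $G_2\ge0$ at $\phi=0$ and $G_2\le0$ at $\phi=\pi/2$, strictly if $\rho>0$. The Poincaré–Miranda theorem gives a common zero, necessarily with $a,\sigma>0$. There $F_3=qF_2-F_1$ and $KF_2=1+F_1$, so (7) holds.

Jensen's inequality in the first equation of (7) gives $(KEw-1)(Ew+1)\le0$. Thus $t_0\ge K$, strictly unless $w$ is constant. The map $Tx=(a,\sigma x_1,\dots,\sigma x_d)^\top$ satisfies (6) at $t_0$ with $N=0$, whence $\gamma(P)\le1/(1+t_0)$.

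Suppose that (12) holds with $t>t_0$. Let $\lambda=\max\{a'/a,\sigma'/\sigma\}$ and $R'=(a'^2+\sigma'^2\chi^2)^{1/2}\le\lambda R$. If $\lambda\ge1$, then $\lambda u(R')\ge\lambda u(\lambda R)\ge u(R)$. According to which ratio equals $\lambda$, we get $F_1(a',\sigma')\ge1/t_0$ or $F_2(a',\sigma')\ge c(t_0)$. Both contradict (12). For the sign weights we may rescale $(a',\sigma')$ so that $\lambda=1$. In the remaining case $\lambda<1$ and $K>q$, and

$$F_3(a',\sigma')\le F_3(a,\sigma)=\frac qK-\frac{1-q/K}{t_0}<qc(t)-\frac1t,$$

again a contradiction. ∎

To prove $\gamma(P)=1/(1+t_0)$, **assume that (6) holds for a singular $T$ and some $t>t_0$.** We shall reach a contradiction by constructing $(a',\sigma')$ satisfying (12).

By the singular value decomposition and orthogonal invariance, we may take

$$Tx=(a,y_1,\dots,y_d)^\top,\qquad y_i=b_i+\sigma_ix_i,\qquad a,b_i,\sigma_i\ge0.$$

From here on $a$ refers to this map. Write $V=(V_0,\dots,V_d)^\top$. Since $tc=(t+1)/K>1$, (11) shows that $a>0$. Put $\mu_i=EV_i$ for $1\le i\le d$. The diagonal and the trace in (6) give

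$$EV_i^2+t\mu_i^2\le c,\qquad E|V|^2\ge qc-1/t.\tag{13}$$

The off-diagonal entries give the following bounds, which will allow shifts $b_i$ to be absorbed into $a'$.

**Lemma 11** *Let $\alpha=tEV_0$ and $\eta=t(\sum_{i=1}^d\mu_i^2)^{1/2}$. Then*

$$\alpha+\eta\le1,\qquad\alpha^2+\tfrac52\eta^2\le1.$$

*If $K\le3$, then also $\alpha^2+4\eta^2\le1$.*

**Proof of Lemma 11.** By (11) we may assume $\eta>0$. Given the other coordinates, $y_i$ is symmetric and unimodal about $b_i\ge0$. Both $V_i$ and $V_0V_i$ are odd in $y_i$ and nonnegative for $y_i\ge0$. Hence $\mu_i\ge0$ and $EV_0V_i\ge0$.

Let $v_0=(1,0,\dots,0)^\top$, and let $v$ be the unit vector in the direction of $(0,\mu_1,\dots,\mu_d)^\top$. Then

$$v_0^\top Nv\le-\alpha\eta,\qquad v_0^\top Nv_0\ge tc-\alpha-\alpha^2.$$

For $0\le\lambda\le1$, the inequality $(\lambda v_0+v)^\top N(\lambda v_0+v)\ge0$ and (6) imply

$$1-\alpha^2-\eta^2\ \ge\ v_0^\top Nv_0+v^\top Nv\ \ge\ (1-\lambda^2)(tc-\alpha-\alpha^2)+2\lambda\alpha\eta.$$

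Taking $\lambda=1$ gives $\alpha+\eta\le1$. Taking $\lambda=1/2$ gives

$$\eta^2+\alpha\eta\le1-\tfrac34tc+\tfrac34\alpha-\tfrac14\alpha^2.\tag{14}$$

Suppose that $\eta^2>\frac25(1-\alpha^2)$. Together with $\eta\le1-\alpha$, this forces $\alpha<3/7$ and $\eta>4/7$. Then (14) and $tc\ge1$ give $\frac3{20}<\frac5{28}\alpha+\frac3{20}\alpha^2<0.11$, which is false.

If $K\le3$, then $tc\ge4/3$. Now $\eta^2>\frac14(1-\alpha^2)$ forces $\alpha<3/5$ and $\eta>2/5$. Then (14) gives $\frac14<\frac7{20}\alpha<0.21$, which is false. ∎

**Lemma 12** *Let $x\sim\mathcal N(0,1)$, $y=b+\sigma x$ with $b\ge0$ and $\sigma>0$, and $s^2=\sigma^2e^{b^2/\sigma^2}$. For every bounded nonincreasing $h\ge0$,*

$$Eh(y^2)\ge Eh(s^2x^2),$$

$$E[y^2h(y^2)]\ge(\sigma^2+b^2)E[x^2h(s^2x^2)],\qquad E[y\,h(y^2)]\ge b\,E[x^2h(s^2x^2)].$$

**Proof of Lemma 12.** We may assume $\sigma=1$ and $b>0$. Let $f_+$ and $f_-$ be the even and odd parts of the density of $y$, and let $f_s$ be the $\mathcal N(0,s^2)$ density. Compare the even probability densities $f_+$, $y^2f_+/(1+b^2)$ and $yf_-/b$ with $f_s$, $y^2f_s/s^2$ and $y^2f_s/s^2$, respectively. The three ratios equal $\exp\{-(1-s^{-2})y^2/2\}$ times

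$$\cosh(by),\qquad\frac{s^2\cosh(by)}{1+b^2},\qquad\frac{s^2\sinh(by)}{by}.$$

Each ratio is at least $1$ at zero. By the product expansions of $\cosh$ and $\sinh$, each is log-concave in $y^2$. Hence each is at least $1$ exactly on an interval around zero. In each pair, $y^2$ is therefore stochastically smaller under the first density. ∎

We also need the standard fact that star ordering implies ordering of coefficients of variation. If $X>0$ has a finite second moment, $h>0$ is nondecreasing and $h(s)/s$ is nonincreasing, then

$$\frac{Eh(X)^2}{(Eh(X))^2}\le\frac{EX^2}{(EX)^2}.\tag{15}$$

Indeed, after scaling $h$ so that $Eh(X)=EX$, the difference $h(s)-s$ changes sign at most once, from $+$ to $-$. Since $h(s)+s$ is increasing, $E[(h(X)-X)(h(X)+X)]\le0$.

**Proof of Theorem 5.** By affine equivariance let $P=\mathcal N(0,I)$. We continue under the assumption made before Lemma 11, and note that $t>K>2$.

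Call an index $i$ *central* if $\sigma_i>0$ and $b_i\le1.2\,\sigma_i$. Define

$$(a_i^2,s_i^2)=\begin{cases}\big(0,\ \sigma_i^2e^{b_i^2/\sigma_i^2}\big)&\text{if }i\text{ is central,}\\ \big(b_i^2+\sigma_i^2/2,\ \sigma_i^2+2b_i^2\big)&\text{otherwise,}\end{cases}$$

and put

$$a'^2=a^2+\sum_ia_i^2,\qquad\sigma'=\max_is_i,\qquad R'^2=a'^2+\sigma'^2\chi^2.$$

Let $\bar u=Eu(R')$ and $D=E[u(R')^2x_1^2]$. We verify the three inequalities in (12), starting with the last.

*The bound on $F_3$.* Each $y_i^2$ is stochastically at most $a_i^2+\sigma'^2x_i^2$. For central indices this is Lemma 12. For the others it holds pointwise, since

$$y_i^2\le(b_i^2+\sigma_i^2/2)(1+2x_i^2)=a_i^2+s_i^2x_i^2.$$

By independence, $|Tx|$ is stochastically at most $R'$. With (13) we obtain

$$F_3(a',\sigma')\ge E|V|^2\ge qc-1/t,\qquad EV_0\ge a\bar u.\tag{16}$$

*The bound on $F_2$.* We first note that

$$\bar u^2\ge D,\qquad\big(E[u(R')x_1^2]\big)^2\ge(2/\pi)D.\tag{17}$$

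As functions of $\chi$, $u(R')$ is nonincreasing and $\chi u(R')$ is nondecreasing. Chebyshev's covariance inequality gives $E[(u(R')-\bar u)(u(R')+\bar u)\chi^2]\le0$, which is the first claim. For the second, apply (15) to $X=1/\chi$ under the measure with density $\chi^2/d$. This bounds $D/(E[u(R')x_1^2])^2$ by $d/(E\chi)^2$, and $E\chi\ge d^{-1/2}\sum_iE|x_i|=(2d/\pi)^{1/2}$.

Fix $i$ and condition on $\zeta=a^2+\sum_{j\ne i}y_j^2$, which is independent of $x_i$. The conditional lower bounds used below are nonincreasing in $\zeta$. When averaging them we may thus replace $\zeta$ with $a^2+\sum_{j\ne i}(a_j^2+\sigma'^2x_j^2)$.

If $i$ is central, Lemma 12 gives $EV_i^2\ge(\sigma_i^2+b_i^2)D$ and $\mu_i\ge b_iE[u(R')x_1^2]$. Put $\xi=b_i^2/\sigma_i^2\le1.44$. By (17),

$$EV_i^2+t\mu_i^2\ge\sigma_i^2\{1+(1+4/\pi)\xi\}D\ge\sigma_i^2e^\xi D=s_i^2D.$$

Here we used the convexity of $e^\xi$ and $e^{1.44}<4.23<1+1.44(1+4/\pi)$.

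If $i$ is not central, let $U=u\big((\zeta+a_i^2+\sigma'^2x_i^2)^{1/2}\big)\le u(|Tx|)$, a nonincreasing function of $|x_i|$. Since $V_i$ is odd and nondecreasing in $y_i$, its average over $\pm x_i$ is nonnegative. If $|x_i|\le1.2$, both values of $y_i$ are nonnegative, and that average is at least $b_iU$. As $\Pr(|x_i|\le1.2)>0.76$, Chebyshev's covariance inequality yields

$$\mu_i\ge0.76\,b_i\bar u.\tag{18}$$

The same inequality gives

$$EV_i^2\ge E[U^2(b_i^2+\sigma_i^2x_i^2)]\ge(b_i^2+\sigma_i^2)E[U^2x_i^2]\ge(b_i^2+\sigma_i^2)D.$$

Since $2(0.76)^2>1$, (17) and (18) again imply $EV_i^2+t\mu_i^2\ge s_i^2D$. Choosing $i$ with $s_i=\sigma'$ and using (13), we obtain $F_2(a',\sigma')=\sigma'^2D\le c$.

*The bound on $F_1$.* If $i$ is not central, then

$$a_i^2\le(1+1/2.88)b_i^2\le\tfrac52(0.76)^2b_i^2.$$

By (16), (18) and Lemma 11,

$$t^2F_1(a',\sigma')^2=t^2\bar u^2\Big(a^2+\sum_ia_i^2\Big)\le\alpha^2+\tfrac52\eta^2\le1.$$

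Thus (12) holds, contradicting Lemma 10. Hence $\gamma(P)=1/(1+t_0)=\epsilon_0$, and (a) follows from Theorem 1.b.

For (b), consider a solution of (7). The variable $w$ is not constant, so $t_0>K$. With $\tau=Ew^2/(Ew)^2$, the first equation in (7) gives

$$1/\epsilon_0=1+t_0=K+K\tau/t_0\le K+\tau.$$

For $d\ge3$, (15) with $X=1/\chi$ gives $\tau\le d/(d-2)$, because $E\chi^{-2}=1/(d-2)$ and $E\chi^{-1}\ge d^{-1/2}$. ∎

**Proof of Theorem 6.** (a) Normalize affine maps by $\|T\|=1$. Since $P$ is smooth, $E_P\Psi(Tx)$ is continuous on this compact set. The chord construction shows that (10) holds with $\operatorname{tr}B=1$, since in that case no mass is left at $\mu$. Hence (6) and (11) remain valid. Also $e$ is interior to $C$ relative to its affine hull, so Lemma 9 remains valid. It gives $\epsilon(P)\le\gamma(P)$ as before.

Let $\epsilon<\gamma(P)$. Every cluster point of normalized solutions satisfies the relation in (4) and is therefore nonsingular. It remains to prove existence for $Q=(1-\epsilon)P+\epsilon H$. Replace $H$ with its convolution with $\mathcal N(0,I/n)$. Lemma 8.b provides solutions $T_n$, and a subsequence converges to a nonsingular $T$. Dominated convergence applies to all of $Q$ except a possible atom at $T^{-1}(0)$. The mean score of that smoothed atom converges along a further subsequence to an element of $C$. Thus $T$ solves $Q$ under our convention, and $\epsilon(P)=\gamma(P)$.

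The lower bound $1/(2q)$ follows from (11). The proof of Proposition 2 applies with $L=1$, $K=q$ and $\kappa=1/q$, and gives the upper bound.

(b) By Lemma 10 it suffices to establish (12) under the assumption made before Lemma 11. The third inequality in (12) now reads $1\ge1$. Let $\sigma'=\sigma_1=\max_i\sigma_i$. The vector $(x_1,\dots,x_d)$ has a nonincreasing radial density, so its distribution is a mixture of uniform distributions on centered balls.

*The case $q\ge3$.* Put $a'^2=a^2+\sum_ib_i^2$, $R'^2=a'^2+\sigma'^2\chi^2$ and $\bar u=E(1/R')$. The average of $|Tx|^2$ over $\pm x$ is at most $R'^2$, and that of $|y_1|$ is at least $\sigma'|x_1|$. The inequalities of Jensen and Cauchy–Schwarz, together with (13), give

$$EV_0\ge a\bar u,\qquad c\ge EV_1^2\ge E[\sigma'^2x_1^2/R'^2]=F_2(a',\sigma').$$

We claim that

$$\mu_i\ge\frac{d-1}{d}\,b_i\bar u.\tag{19}$$

By linearity it suffices to treat the uniform distribution on a ball of radius $\rho$. Given the other coordinates, $x_i$ is uniform on $[-h,h]$ with $h^2=\rho^2-\sum_{j\ne i}x_j^2$. With $\zeta=a^2+\sum_{j\ne i}y_j^2$, the conditional mean of $V_i$ is

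$$\frac{2b_i}{\sqrt{\zeta+(b_i+\sigma_ih)^2}+\sqrt{\zeta+(b_i-\sigma_ih)^2}}\ \ge\ \frac{b_i}{\sqrt{\zeta+b_i^2+\sigma_i^2h^2}}.$$

Averaging over a common sign change of the other coordinates, Jensen's inequality gives $\mu_i\ge b_i(a'^2+\sigma'^2\rho^2)^{-1/2}$. On the other hand,

$$\bar u\le E(\rho/\chi)\,(a'^2+\sigma'^2\rho^2)^{-1/2},\qquad E(\rho/\chi)=d/(d-1).$$

This proves (19). Consequently

$$t^2F_1(a',\sigma')^2\le\alpha^2+\Big(\frac d{d-1}\Big)^2\eta^2.$$

The coefficient of $\eta^2$ is at most $9/4$ if $q\ge4$, and equals $4$ if $q=K=3$. In both cases Lemma 11 bounds the right side by $1$.

*The case $q=2$.* Put $a'=a$. We show that $F_2(a,\sigma')\le EV_1^2$ and $F_1(a,\sigma')\le E(V_0+V_1)$. Then (12) follows from (13) and $\alpha+\eta\le1$. By linearity let $y_1$ be uniform on $[b-h,b+h]$ with $b\ge0$.

The function $y^2/(a^2+y^2)$ increases with $|y|$, so its mean is smallest at $b=0$. This is the first inequality.

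For the second, $V_0+V_1=f(y_1)$ with $f(y)=(a+y)/\sqrt{a^2+y^2}$. We have $f\ge1$ on $[0,\infty)$ and $f\le1$ on $(-\infty,0]$. If $b\ge h$, then $Ef(y_1)\ge1\ge F_1(a,\sigma')$. For $0\le b<h$, the derivative of $Ef(y_1)$ in $b$ is $\{f(b+h)-f(b-h)\}/(2h)\ge0$, and its value at $b=0$ is $F_1(a,\sigma')$. This completes the proof of (b).

(c) The proof of Theorem 5.b applies unchanged. For the last assertion let $p=1/(2q-1)$ and

$$P_\delta=p\,\mathcal N(0,\delta^2I)+(1-p)\,\mathcal N(0,I).$$

At $\sigma=\delta^{-1/2}$, the variable $w$ converges in distribution, as $\delta\downarrow0$, to a Bernoulli variable with mean $p$. Hence $Ew\to p$ and $qEw^2+(q-1)Ew\to1$. Both moments decrease in $\sigma$, so moving $\sigma$ to the exact root in (9) changes $Ew$ by $o(1)$. Therefore $\epsilon(P_\delta)\to p/(1+p)=1/(2q)$, which matches the lower bound in (a). ∎
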